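# A SHORT CONVERGENCE PROOF FOR THE INERTIAL SPECTRAL GRADIENT PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the theorem of Minjibir and Salisu on the inertial spectral gradient projection method for a monotone, Lipschitz continuous map on $\mathbb R^n$ that has a zero. The inertial term is controlled by one nonincreasing quantity which dominates the squared distance to a zero. Convergence is obtained for all nonnegative inertial parameters with supremum less than $1/3$, nondecreasing or not. This includes every choice allowed in the original theorem.

2020 *Mathematics Subject Classification.* 47H05, 47J25, 65K15.

*Key words and phrases.* Monotone equation, inertial algorithm, hyperplane projection, Lyapunov function.

## 1. Introduction

This paper is concerned with the equation

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is *monotone* and *Lipschitz continuous*. Thus, for some $L>0$ and all $x,y\in\mathbb R^n$,

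$$\langle F(x)-F(y),x-y\rangle\ge 0,\qquad \|F(x)-F(y)\|\le L\|x-y\|.$$

The solution set of (1.1) is denoted by $S$.

Solodov and Svaiter [9] approached (1.1) by projecting each iterate onto a hyperplane that separates it from $S$. Zhang and Zhou [10] constructed the hyperplane from a spectral gradient step. Minjibir and Salisu [8] applied this step at the extrapolated point $x_k+\lambda_k(x_k-x_{k-1})$. Their main result [8, Theorem 3.3] consists of inequality (3.7) below and of the convergence of the iterates to a point of $S$. It assumes $S\neq\emptyset$ and, for convergence, that $\{\lambda_k\}$ is nondecreasing with

$$0\le\lambda_k\le\min\Big\{\lambda,\frac{(1-b-a)(a-\lambda)}{\epsilon_0\lambda}\Big\},\qquad \epsilon_0>1,\quad 0<\lambda<a<1,\quad 0<b<1-a. \tag{1.2}$$

The proof in [8] follows Alvarez and Attouch [1], who introduced the threshold $1/3$ for nondecreasing inertial parameters. That argument has three stages. First, a quantity depending on $\lambda_k$ is shown to be nonincreasing. Since it is not evidently nonnegative, a second argument bounds it below and yields $\sum\|x_k-x_{k-1}\|^2<\infty$. Finally, a recursion for the positive parts of the increments of $\|x_k-\bar x\|^2$, $\bar x\in S$, shows that these squared distances converge. In [8], a case distinction and an argument by contradiction are then needed to find a cluster point in $S$.

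The shortest related proofs known to us keep the three stages. They are those of Alves, Geremia and Marcavillaca [2, Theorems 2.2 and 2.3] for half-space projections, of Maulén, Fierro and Peypouquet [7, Theorem 4] for quasi-nonexpansive maps, and of Le, Mazgouri and Théra [6, Corollary 4.2 and Theorem 4.3] for warped resolvents. All three take the parameters nondecreasing, which [7] describes as a simplifying assumption. Other conditions on variable parameters are studied in [3, 4].

Our aim is to replace the three stages by one inequality, for the quantity

$$E_k=\|x_k-\bar x\|^2+\max\Big\{0,\ \langle x_k-\bar x,x_k-x_{k-1}\rangle+\tfrac12\|x_k-x_{k-1}\|^2\Big\}.$$

It dominates $\|x_k-\bar x\|^2$ by definition and does not involve $\lambda_k$. Positive parts and the use of Young's inequality come from [1]. The step we have not found elsewhere is to put the positive part inside the Lyapunov function. The case distinction of [8] is avoided by the standard lower bound on a backtracking step (compare [5, Section 5.3]), and the separation argument is that of [9]. Both are proved below, and no result from the references is used.

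## 2. Algorithm and mathematical preliminaries

We fix the notation and then recall the method of [8].

### 2.1. Mathematical preliminaries

We write $[t]_+=\max\{t,0\}$. Besides the Cauchy–Schwarz inequality and the Bolzano–Weierstrass theorem, we need only

$$\|x+y\|^2=\|x\|^2+2\langle x,y\rangle+\|y\|^2,\qquad \langle x,y\rangle\le\tfrac12\|x\|^2+\tfrac12\|y\|^2. \tag{2.1}$$

### 2.2. Algorithm

**Algorithm 1** ([8]). The data are points $x_0\ne x_1$ of $\mathbb R^n$, numbers $r>0$ and $\sigma,\beta\in(0,1)$, and a sequence $\{\lambda_k\}_{k\ge1}\subseteq[0,1)$. At step $k\ge1$, put

$$u_k=x_k+\lambda_k(x_k-x_{k-1}),\qquad d_k=-\theta_kF(u_k).$$

Here $\theta_1=1$ and, for $k\ge2$,

$$\theta_k=\frac{\|y-y'\|^2}{\langle F(y)-F(y'),y-y'\rangle+r\|y-y'\|^2},\qquad (y,y')=\begin{cases}(x_k,x_{k-1}),&x_k\ne x_{k-1},\\ (u_k,u_{k-1}),&x_k=x_{k-1}.\end{cases} \tag{2.2}$$

If $d_k=0$, stop. Otherwise let $m_k$ be the least integer $m\ge0$ for which

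$$-\langle F(u_k+\beta^md_k),d_k\rangle\ge\sigma\beta^m\|d_k\|^2, \tag{2.3}$$

and put

$$z_k=u_k+\beta^{m_k}d_k,\qquad x_{k+1}=u_k-\frac{\langle F(z_k),u_k-z_k\rangle}{\|F(z_k)\|^2}F(z_k). \tag{2.4}$$

**Remark 2.1.**

(i) If the algorithm stops at step $k$, we set $x_j=u_j=u_k$ for all $j>k$, as in the proof of [8, Theorem 3.3].

(ii) The proofs in Section 3 remain valid if the search in (2.3) starts at $m=1$.

## 3. Convergence property

Two lemmas precede the theorem. The first describes a single projection step, and the second deals with the inertial term.

**Lemma 3.1.** *Let $F$ be monotone and $L$-Lipschitz. Then Algorithm 1 is well defined, and there is $c>0$ such that, for all $k\ge1$ and $\bar x\in S$,*

$$\|x_{k+1}-u_k\|\ge c\|F(u_k)\|, \tag{3.1}$$

$$\langle x_{k+1}-u_k,\,x_{k+1}-\bar x\rangle\le0. \tag{3.2}$$

*Proof.* Put $M=L+r+1$, $\tau=\beta/M$ and $c=\sigma\tau^2/(1+L\tau)$. We argue by induction on $k$.

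Suppose that step $k\ge2$ is reached. Then $F(u_{k-1})\ne0$, so $x_k\ne u_{k-1}$ by (3.1) for $k-1$. Since $x_k=x_{k-1}$ implies $u_k=x_k$, we have $y\ne y'$ in both cases of (2.2). The denominator in (2.2) is therefore positive and at most $(L+r)\|y-y'\|^2$. Hence $\theta_k\ge1/M$, which also holds for $k=1$.

Write $g=F(u_k)$. If $g=0$, the algorithm stops and both claims are trivial from this step on. Let $g\neq0$. In terms of $t=\beta^m\theta_k$, the test (2.3) reads

$$\langle F(u_k-tg),g\rangle\ge\sigma t\|g\|^2. \tag{3.3}$$

The left side is at least $(1-Lt)\|g\|^2$, so every $t\le1/M$ passes the test and $m_k$ exists. The accepted value $t_k=\beta^{m_k}\theta_k$ is either the first trial, which is at least $\beta\theta_k$, or $\beta$ times a rejected trial. In both cases $t_k\ge\tau$.

As $z_k=u_k-t_kg$, (3.3) and the Lipschitz condition give

$$\langle F(z_k),u_k-z_k\rangle\ge\sigma t_k^2\|g\|^2>0,\qquad \|F(z_k)\|\le(1+Lt_k)\|g\|.$$

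So $F(z_k)\ne0$, and $u_k-x_{k+1}$ is a positive multiple of $F(z_k)$ of length

$$\frac{\langle F(z_k),u_k-z_k\rangle}{\|F(z_k)\|}\ge\frac{\sigma t_k^2}{1+Lt_k}\|g\|\ge c\|g\|,$$

since $t^2/(1+Lt)$ increases for $t>0$. This is (3.1).

Finally, (2.4) gives $\langle F(z_k),x_{k+1}-z_k\rangle=0$. By monotonicity,

$$\langle F(z_k),x_{k+1}-\bar x\rangle=\langle F(z_k)-F(\bar x),z_k-\bar x\rangle\ge0,$$

and (3.2) follows. □

For $\bar x\in S$ and $k\ge1$, put $v_k=x_k-x_{k-1}$ and

$$s_k=\langle x_k-\bar x,v_k\rangle,\qquad q_k=\big[s_k+\tfrac12\|v_k\|^2\big]_+,\qquad E_k=\|x_k-\bar x\|^2+q_k. \tag{3.4}$$

**Lemma 3.2.** *Let $F$ be monotone and Lipschitz continuous, and let $\bar x\in S$. Suppose that Algorithm 1 never stops and that $\lambda_k\le\ell\le1/3$ for all $k$. Then*

$$E_{k+1}\le E_k-\frac{1-3\ell}{2}\|v_{k+1}\|^2\qquad\text{for all }k\ge1. \tag{3.5}$$

*Proof.* Since $x_{k+1}-u_k=v_{k+1}-\lambda_kv_k$, it follows from (3.2) and (2.1) that

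$$s_{k+1}\le\lambda_k\langle x_{k+1}-\bar x,v_k\rangle=\lambda_k\big(s_k+\langle v_{k+1},v_k\rangle\big)\le\ell\big(q_k+\tfrac12\|v_{k+1}\|^2\big)=:R. \tag{3.6}$$

As $R\ge0$, this gives $q_{k+1}\le R+\frac12\|v_{k+1}\|^2$. Also, by (2.1),

$$\|x_{k+1}-\bar x\|^2=\|x_k-\bar x\|^2+2s_{k+1}-\|v_{k+1}\|^2\le\|x_k-\bar x\|^2+2R-\|v_{k+1}\|^2.$$

Adding the two bounds, we obtain

$$E_{k+1}\le\|x_k-\bar x\|^2+3R-\tfrac12\|v_{k+1}\|^2=\|x_k-\bar x\|^2+3\ell q_k-\frac{1-3\ell}{2}\|v_{k+1}\|^2.$$

Since $3\ell q_k\le q_k$, (3.5) follows. □

**Theorem 3.3.** *Let $F:\mathbb R^n\to\mathbb R^n$ be monotone and Lipschitz continuous with $S\ne\emptyset$, and let $\{x_k\}$ be generated by Algorithm 1. Then, for all $\bar x\in S$ and $k\ge1$,*

$$\|x_{k+1}-\bar x\|^2\le\|u_k-\bar x\|^2-\|x_{k+1}-u_k\|^2. \tag{3.7}$$

*If, in addition, $\ell:=\sup_k\lambda_k<1/3$, then $\{x_k\}$ converges to a point of $S$. In particular, this is so whenever (1.2) holds.*

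*Proof.* Expanding $\|(u_k-x_{k+1})+(x_{k+1}-\bar x)\|^2$ and using (3.2) gives (3.7).

Let $\ell<1/3$. If the algorithm stops, then $\{x_k\}$ is eventually equal to a zero of $F$, so assume that it does not. Fix $\bar x\in S$. By Lemma 3.2, the nonnegative sequence $\{E_k\}$ is nonincreasing and therefore convergent. Hence $\{x_k\}$ is bounded, and (3.5) gives $v_k\to0$. Consequently $u_k-x_k\to0$ and, by (3.1),

$$c\|F(u_k)\|\le\|v_{k+1}-\lambda_kv_k\|\to0.$$

Choose a subsequence $x_{k_j}\to x^*$. Then $u_{k_j}\to x^*$, so $F(x^*)=0$. Now take $\bar x=x^*$ in (3.4). The resulting sequence $\{E_k\}$ is nonincreasing, and $E_{k_j}\to0$ because $x_{k_j}\to x^*$ and $v_{k_j}\to0$. Therefore $\|x_k-x^*\|^2\le E_k\to0$.

Finally, (1.2) implies $\ell\le\lambda$ and

$$\ell^2\le\ell\lambda<(1-a)(a-\lambda)\le\Big(\frac{1-\lambda}{2}\Big)^2\le\Big(\frac{1-\ell}{2}\Big)^2.$$

Thus $2\ell<1-\ell$, that is, $\ell<1/3$. □

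**Remark 3.4.** The quantity $E_k$ is related to the technique of [1] as follows. For a constant parameter $\lambda$, that technique uses

$$\mu_k(\lambda)=\|x_k-\bar x\|^2-\lambda\|x_{k-1}-\bar x\|^2+2\lambda\|v_k\|^2.$$

By (2.1), $E_k=\max\{\mu_k(0),\frac32\mu_k(\frac13)\}$. Taking this maximum over the two extreme parameters makes $E_k$ both nonnegative and independent of $\lambda_k$.

## 4. An example

This section is not needed for the proof. It uses the customary test case of a planar rotation to show that $1/3$ cannot be replaced by a larger number in Theorem 3.3.

**Example 4.1.** Let $\lambda_k=\lambda\in(1/3,1)$ for all $k$, and let $r=1$. Choose $\phi\in(0,\pi/2)$ with $\cos\phi=(1-\lambda)/(2\lambda)$, and put $\omega=2\lambda\sin\phi$. On $\mathbb R^2=\mathbb C$, the map $F(x)=i\omega x$ is monotone and Lipschitz continuous, and $S=\{0\}$.

Since $\langle F(x),x\rangle=0$ for all $x$, we have $\theta_k=1$, and (3.3) holds with $t=1$. Hence $z_k=(1-i\omega)u_k$. By (2.4), $x_{k+1}$ is the orthogonal projection of $u_k$ onto the line $\mathbb Rz_k$, namely $x_{k+1}=u_k/(1+i\omega)$.

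From $e^{2i\phi}=2e^{i\phi}\cos\phi-1$ we get

$$(1+\lambda)e^{i\phi}-\lambda e^{2i\phi}=\lambda+2\lambda e^{i\phi}=1+i\omega.$$

Starting from $x_0=1$ and $x_1=e^{-i\phi}$, induction gives $u_k=(1+i\omega)e^{-i(k+1)\phi}$ and $x_k=e^{-ik\phi}$ for all $k\geq 1$. This sequence does not converge.

## 5. Conclusion

For a monotone, Lipschitz continuous map on $\mathbb R^n$ with a zero, the theorem of Minjibir and Salisu follows from the one-step estimates (3.1) and (3.2) and the descent inequality (3.5). The argument needs no auxiliary lemma on real sequences and no case analysis of $\liminf\|d_k\|$. The inertial parameters enter only through the condition $0\le\lambda_k\le\ell<1/3$.

## References

[1] F. Alvarez and H. Attouch, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping*, Set-Valued Anal. **9** (2001), 3–11.

[2] M. M. Alves, M. Geremia and R. T. Marcavillaca, *A relative-error inertial-relaxed inexact projective splitting algorithm*, arXiv:2002.07878 (2020).

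[3] H. Attouch and A. Cabot, *Convergence of a relaxed inertial proximal algorithm for maximally monotone operators*, Math. Program. **184** (2020), 243–287.

[4] Y. Dong, *New inertial factors of the Krasnosel'skiĭ–Mann iteration*, preprint, Optimization Online 7191 (2019).

[5] P. R. Johnstone and J. Eckstein, *Single-forward-step projective splitting: exploiting cocoercivity*, arXiv:1902.09025 (2019).

[6] B. K. Le, Z. Mazgouri and M. Théra, *Monotonicity of pairs of operators and generalized inertial proximal method*, arXiv:2601.12738 (2026).

[7] J. J. Maulén, I. Fierro and J. Peypouquet, *Inertial Krasnoselskii–Mann iterations*, arXiv:2210.03791 (2022).

[8] M. Minjibir and M. Salisu, *An inertial spectral gradient projection method for zeros of monotone maps*, Appl. Anal. Optim. **6** (2022), 431–443.

[9] M. V. Solodov and B. F. Svaiter, *A globally convergent inexact Newton method for systems of monotone equations*, in: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, M. Fukushima and L. Qi (eds.), Kluwer, Dordrecht, 1999, 355–369.

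[10] L. Zhang and W. Zhou, *Spectral gradient projection method for solving nonlinear monotone equations*, J. Comput. Appl. Math. **196** (2006), 478–484.
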